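# Optimal Algorithms for Mean Estimation in Every $\ell_p$ Norm under Central Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which errors a trusted curator can achieve when releasing the mean of $n$ vectors in $[-1,1]^d$ under $(\varepsilon,\delta)$-differential privacy. Measure the error of each coordinate in units of $\sqrt{d\log(1/\delta)}/(\varepsilon n)$. For high dimension, large datasets and $\delta$ negligible in $n$, a distribution can be the limiting distribution of these errors if and only if its Fisher information is at most $1$. The mechanism is unrestricted, and data-independent noise reaches only $1/2$. This gives the leading constant of the optimal error in every $\ell_p$ norm. In particular, the optimal maximum error for $d$ counting queries is $(\pi/2+o(1))\sqrt{d\log(1/\delta)}/(\varepsilon n)$.

We also find how the answer depends on the number of users. When $\delta=n^{-1/\theta}$ with $0<\theta\le1$ and $d=n^{o(1)}$, the threshold on the Fisher information is $1/(1+\sqrt{\theta(2-\theta)})$. A Gaussian version of our mechanism attains the optimal constant for the Euclidean ball.

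## 1 Introduction

Many private algorithms spend their privacy budget on one operation: releasing an average of bounded vectors. Counting queries, marginals and gradient steps all have this form. The error of this operation is therefore a basic quantity in differential privacy [DMNS06].

We study it in the central model. A curator holds $v_1,\dots,v_n\in[-1,1]^d$ and publishes an $(\varepsilon,\delta)$-differentially private estimate of $\frac1n\sum_i v_i$. The optimal rate is well understood. Over a wide range of parameters the error per coordinate is $\Theta(\sqrt{d\log(1/\delta)}/(\varepsilon n))$, both on average and in the worst coordinate [BUV14, SU16, GKM21, DK22].

A rate does not identify the best mechanism, or say how much accuracy the usual ones give away. Asi, Feldman and Talwar [AFT22] raised this issue in the local model and proved that PrivUnit has the smallest variance among unbiased non-interactive protocols. Their proof first shows that a simple additive form loses nothing. We ask the same question for a trusted curator, allowing all mechanisms and all $\ell_p$ errors. The corresponding simple form is the true mean plus data-independent noise, and it turns out to be suboptimal.

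### 1.1 Our contributions

Call the empirical distribution of the $d$ coordinate errors, in units of $\sqrt{d\log(1/\delta)}/(\varepsilon n)$, the *error profile*. Let $\theta$ be the limit of $\min\{1,\log n/\log(1/\delta)\}$, and set
$$C(\theta)=1+\sqrt{\theta(2-\theta)}.$$
The customary requirement $\delta=n^{-\omega(1)}$ corresponds to $\theta=0$ and $C=1$.

Our first result (Theorem 1) characterizes the achievable profiles in the asymptotic setting of Section 2:
$$\nu\text{ is achievable}\iff I(\nu)\le 1/C(\theta),$$
where $I$ is Fisher information. The optimal normalized $\ell_p$ error is
$$(1+o(1))\;c_p\,\frac{\sqrt{C(\theta)\,d\log(1/\delta)}}{\varepsilon n},\qquad c_1\approx0.792,\quad c_2=1,\quad c_\infty=\pi .$$
The upper bound uses a new mechanism, PrivTrim, which adds independent noise except on a rare, data-dependent event. The lower bound deletes a long chain of correlated groups of users. Each deletion costs a group privacy factor, but also makes some randomness independent of the output, which more than repays that cost. The argument can therefore run far beyond the $\log(1/\delta)/\varepsilon$ deletions at which group privacy alone becomes vacuous.

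Our second result (Theorem 2) treats the Euclidean ball. For negligible $\delta$, the optimal squared error is one half of that of the Gaussian mechanism, and one eighth under replacement privacy.

These results are asymptotic, and we do not give an efficient implementation of PrivTrim. The lower bound needs $n\gg d\log(1/\delta)/\varepsilon$. The two bounds match if $\delta=n^{-\omega(1)}$, more generally if $\delta=d^{-\omega(1)}$, and also if $\delta\ge d/n$. When $d$, $n$ and $1/\delta$ are all polynomially related, our bounds on the error may differ by a factor of at most $\sqrt2$.

### 1.2 Related work

The lower bound on the rate comes from fingerprinting [BUV14], with the factor $\log(1/\delta)$ obtained through group privacy by Steinke and Ullman [SU16]. Our lower bound starts from that use of group privacy and from the correlation statistics of [DSSUV15]. Ghazi, Kumar and Manurangsi [GKM21] and Dagan and Kur [DK22] attained the rate for the maximum error. Nikolov and Tang [NT24] proved near-optimality of Gaussian noise among unbiased mechanisms on general domains. These results leave the leading constant open.

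Sharper results are known for additive noise. Balle and Wang [BW18] calibrated the Gaussian mechanism exactly. Wei, Bienstock and Polychroniadou [WBP26] proved its asymptotic optimality for squared error among additive mechanisms at high privacy. Dong, Su and Zhang [DSZ21] related the privacy of high-dimensional noise to its Fisher information. Alghamdi et al. [AAC+23] minimized Fisher information to design noise for many compositions, and the constants $c_p$ come from the same classical variational problem [Bic81, Hub81]. General mechanisms can be reduced to additive ones when the dataset size is unbounded [BDKT12]. We treat all mechanisms at a given dataset size, which is where the factor $C(\theta)$ appears.

PrivTrim takes a maximum of discounted densities, an idea from private extensions [BCSZ18] and inverse sensitivity [AD20]. Lemma 3.2 is an analogue of Vitale's bound on the Wills functional [Vit96], which we prove by Maurey's sampling argument [Pis81].

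## 2 Problem setting and preliminaries

A dataset is a tuple $v=(v_1,\dots,v_n)$ of vectors in $[-1,1]^d$. Two datasets are *neighbors* if one is obtained from the other by setting one vector to zero.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(v)\in E]\le e^\varepsilon\Pr[\mathcal M(v')\in E]+\delta$ for all neighbors $v,v'$ and events $E$. It is *replacement* DP if this holds whenever $v,v'$ differ in one vector.

If $v,v'$ are joined by $k$ neighbor steps, group privacy gives
$$\Pr[\mathcal M(v')\in E]\ge e^{-k\varepsilon}\Pr[\mathcal M(v)\in E]-k\delta.\tag{1}$$

Write $\Lambda=\log(1/\delta)$. All limits are along a sequence of parameters with $\varepsilon\le1$ and
$$\Lambda\to\infty,\qquad \log(1/\varepsilon)=o(\Lambda),\qquad \Lambda=o(d/\log^6d),\qquad \frac{n\varepsilon}{d\Lambda}\to\infty.\tag{2}$$
An example is $\varepsilon=1$, $n=d^2$, $\delta=e^{-\sqrt d}$. Only the lower bound uses the last condition. We assume that the limits
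$$\theta_+=\lim\min\Big\{1,\frac{\log n}{\Lambda}\Big\},\qquad \theta_-=\lim\min\Big\{1,\frac{\log(n/d)}{\Lambda}\Big\}$$
exist. The number $\sqrt{C(\theta)}=(\sqrt\theta+\sqrt{2-\theta})/\sqrt2$ is the positive root of
$$s^2-\sqrt{2\theta}\,s=1-\theta.\tag{3}$$

Mechanisms will estimate the sum $S(v)=\sum_iv_i$. Let $\sigma=\sqrt{d\Lambda}/\varepsilon$. The *profile* of an output $z$ is the empirical distribution of the coordinates of $(z-S(v))/\sigma$. A distribution $\nu$ on $\mathbb R$ is *achievable* if some sequence of $(\varepsilon,\delta)$-DP mechanisms satisfies $\inf_v\Pr[\text{profile}\in\mathcal O]\to1$ for every weak neighborhood $\mathcal O$ of $\nu$.

We let $\mathsf{Err}_p$ be the infimum of the $\alpha$ for which some $(\varepsilon,\delta)$-DP mechanism satisfies
$$\Pr\Big[d^{-1/p}\,\big\|\tfrac1n\mathcal M(v)-\tfrac1nS(v)\big\|_p\le\alpha\Big]\ge\tfrac23\quad\text{for all }v.$$
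Our results hold with any fixed number in $(0,1)$ in place of $2/3$.

The Fisher information of $\nu$ is
$$I(\nu)=\sup_\varphi\frac{(\int\varphi'\,d\nu)^2}{\int\varphi^2\,d\nu},$$
where $\varphi$ is smooth and compactly supported with $\int\varphi^2d\nu>0$. It is finite exactly when $\nu$ has a density $f^2$ with $f$ absolutely continuous and $f'\in L^2$, and then it equals $4\int f'^2$ [Hub81, Section 4.4]. It is weakly lower semicontinuous and does not increase under convolution. Dilating $\nu$ by $c$ divides it by $c^2$. With $\|\nu\|_p$ the $L^p$ norm of a sample from $\nu$, we define
$$c_p=\inf_{\nu:\,I(\nu)<\infty}\sqrt{I(\nu)}\,\|\nu\|_p .$$

**Notation.** For $y\in\mathbb R^d$ we write $|y|^2=\|y\|_2^2/d$. Coordinates are indexed by $l$. We set $\mu=\sqrt{\Lambda/d}$, so that $\Lambda/\varepsilon=\mu\sigma$. Asymptotic estimates are uniform over datasets.

## 3 Optimality of PrivTrim

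Section 3.1 describes the mechanism and Section 3.2 states the main theorem. Sections 3.3 and 3.4 prove the upper and lower bounds.

### 3.1 PrivTrim

Fix a compactly supported $\nu$ with $I(\nu)=1/s^2$. By (2), we can choose $b>0$ with $b^2\log d\to0$ and $\mu/b^6\to0$. The *base noise* has independent coordinates distributed as $\sigma(\xi+bG)$, where $\xi\sim\nu$ and $G\sim N(0,1)$ are independent. Let $\exp(-U)$ be its density on $\mathbb R^d$, and let
$$\kappa=\frac{d\,I(\nu)}{\sigma^2}=\frac{\varepsilon^2}{s^2\Lambda}.$$

If we simply add base noise $x$, the privacy loss of user $i$ is about the *score* $\langle\nabla U(x),v_i\rangle$. The score is nearly Gaussian with variance up to $\kappa$. It can exceed $\varepsilon$ with probability about $\delta^{s^2/2}$, so this mechanism needs $s^2\ge2$.

PrivTrim makes two changes. It penalizes outputs whose largest score is unusually high, using the part of the privacy budget that this score leaves free. It also allows a few users to be left out at a price, so that adding one user cannot suddenly trigger a large penalty.

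> **Algorithm 1: PrivTrim$(\nu,u,K)$**
>
> **Require:** a dataset $v$, a constant $u\in(0,1)$, an integer $K$.
>
> 1. Let $\psi(t)=0$ for $t\le u\varepsilon$, and $\psi(t)=\kappa^{-1}\int_{u\varepsilon}^t(\varepsilon-t')_+\,dt'$ otherwise.
> 2. For $z\in\mathbb R^d$ and $R\subseteq[n]$, let $x_R=z-\sum_{i\notin R}v_i$ and $M_R=\max\{0,\max_{i\notin R}\langle\nabla U(x_R),v_i\rangle\}$.
> 3. Let $h_v(z)=\max_{|R|\le K}\exp\big(-u\varepsilon|R|-U(x_R)-\psi(M_R)\big)$.
> 4. Return $z$ drawn with density proportional to $h_v$.

### 3.2 Optimality

**Theorem 1.** *Assume (2) and $\theta_-=\theta_+=\theta$.*

1. *A distribution $\nu$ is achievable if and only if $I(\nu)\le1/C(\theta)$.*
2. *For every fixed $1\le p\le\infty$,*
$$\mathsf{Err}_p=(1+o(1))\,c_p\,\frac{\sqrt{C(\theta)\,d\log(1/\delta)}}{\varepsilon n}.$$

*If $\theta=0$, both statements also hold for replacement DP.*

The theorem follows from two propositions, neither of which assumes $\theta_-=\theta_+$.

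**Proposition 1.** *Let $\nu$ be compactly supported, with $I(\nu)=1/s^2$ and $s^2>C(\theta_+)$.*

*If $\theta_+=1$, adding the base noise to $S(v)$ is eventually $(\varepsilon,\delta)$-DP.*

*If $\theta_+<1$, then for suitable $u$ and $K$, PrivTrim is $((1+o(1))\varepsilon,\delta)$-DP and $((1+u+o(1))\varepsilon,\delta)$-replacement DP. Its output is within total variation distance $e^{-\Omega(\Lambda)}$ of $S(v)$ plus the base noise. If $\theta_+=0$, the constant $u$ may be arbitrarily small.*

**Proposition 2.** *Let $s^2<C(\theta_-)$, and let $\mathcal P$ be a weakly compact set of distributions, each with Fisher information greater than $1/s^2$. Then $\mathcal P$ has a neighborhood $\mathcal O$ such that every sequence of $(\varepsilon,\delta)$-DP mechanisms satisfies $\inf_v\Pr[\text{profile}\in\mathcal O]\to0$.*

*Proof of Theorem 1.* For the lower bounds, apply Proposition 2 to $\mathcal P=\{\nu\}$, and to the compact set $\{\nu:\|\nu\|_p\le\alpha\}$ with $\alpha<sc_p$. Then let $s^2$ increase to $C(\theta)$. These bounds also cover replacement DP, which implies DP.

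For the upper bounds, let $\nu$ be as in Proposition 1. Since $b\max_l|G_l|\to0$ in probability, the profile of the base noise tends to $\nu$. Its normalized $\ell_p$ norm is at most $(\|\nu\|_p+o(1))\sigma$ with probability $1-o(1)$, including for $p=\infty$. Running the mechanism with $\varepsilon/(1+\eta)$ makes it $(\varepsilon,\delta)$-DP and multiplies the noise by $1+\eta$. If $\theta=0$, taking $u<\eta$ also gives replacement DP.

Finally, let $\nu$ have density $f^2$ and $I(\nu)\le1/C(\theta)$. Multiply $f$ by a wide smooth cutoff, renormalize, and dilate slightly. The result satisfies the hypothesis of Proposition 1, is arbitrarily close to $\nu$, and has $L^p$ norm at most $(1+\eta)\|\nu\|_p$. Letting the approximation errors tend to zero slowly proves part 1. Taking $\nu$ to be a near-minimizer in the definition of $c_p$, dilated so that $I(\nu)=1/C(\theta)$, proves part 2. ∎

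### 3.3 Privacy and accuracy of PrivTrim

We use two lemmas. The first, proved in Appendix A, says that the base noise behaves like a Gaussian under the shifts that matter.

**Lemma 3.1.** *Let $L=O(\Lambda/\varepsilon)$, and let $X$ be the base noise.*

1. *If $\|y\|_\infty\le L$, then $\mathbb E\exp\langle\nabla U(X),y\rangle\le\exp(\kappa|y|^2/2+o(\Lambda))$.*
2. *If $\|y\|_\infty\le L$, then $U(x+y)\ge U(x)+\langle\nabla U(x),y\rangle-O(\Lambda b^{-4})$ for all $x$.*
3. *Given $e^{O(\Lambda)}$ vectors $v_i\in[-1,1]^d$, there is a set $\mathcal G$ with $\Pr[X\notin\mathcal G]\le\exp(-\omega(\Lambda b^{-4}))$ and the following property. If $x\in\mathcal G$ and $\|x'-x\|_\infty\le L$, then for all $i,j$,*
$$v_i^\top\nabla^2U(x')\,v_j=\kappa\big(\langle v_i,v_j\rangle/d+o(1)\big).$$

The second lemma bounds the mass created by leaving out $k$ users. Let $v_0=0$ and $Q=\operatorname{conv}\{v_0,\dots,v_n\}$, and define
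$$H_k(x)=\max_{y\in kQ}\exp\big(-U(x)-\langle\nabla U(x),y\rangle-\kappa|y|^2/2\big).$$

**Lemma 3.2.** *If $\lambda=\Theta(\Lambda/\varepsilon)$ and $0\le k=O(\Lambda/\varepsilon)$, then*
$$\int H_k\le\exp\Big(k\Big(\frac{\log(n+1)}{\lambda}+\frac{\kappa\lambda}2\Big)+o(\Lambda)\Big).$$

We first derive the proposition from these lemmas.

*Proof of Proposition 1.* Suppose $\theta_+=1$, so that $s^2>2$. Apply Lemma 3.1 to the single vector $v_j$ in which two neighbors differ. On $\mathcal G$, the privacy loss is at most $|\langle\nabla U(X),v_j\rangle|+\kappa$, and $\kappa=o(\varepsilon)$. By part 1 and a Chernoff bound, the loss exceeds $\varepsilon$ with probability at most $\exp(-s^2\Lambda/2+o(\Lambda))\le\delta$.

From now on $\theta=\theta_+<1$.

**Parameters.** Let $u_0=\sqrt{2\theta/C(\theta)}<1$. By (3), $C(\theta)(1+(1-u_0)^2)=2$. Hence any $u$ slightly larger than $u_0$ satisfies
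$$s^2u^2/2>\theta,\qquad s^2\big(1+(1-u)^2\big)/2>1.\tag{4}$$
Set $\lambda=u\varepsilon/\kappa=us^2\Lambda/\varepsilon$. By the first inequality in (4), there is a constant $u'$ with
$$\lim\frac1\varepsilon\Big(\frac{\log(n+1)}\lambda+\frac{\kappa\lambda}2\Big)=\frac\theta{us^2}+\frac u2<u'<u.\tag{5}$$
Take $K=\lceil2\Lambda/((u-u')\varepsilon)\rceil$, so $K=e^{o(\Lambda)}$. Use Lemma 3.1 with $L=2K+\varepsilon/\kappa+1$.

Write $x=z-S(v)$ and $N(x)=\max_i|\langle\nabla U(x),v_i\rangle|$. Note that $x_R\in x+|R|Q$. Suppose $x\in\mathcal G$, $\|x'-x\|_\infty\le\varepsilon/\kappa$, $k\le K$ and $y\in kQ$. Taylor's theorem and $\kappa K=O(\varepsilon)$ give
$$U(x'+y)\ge U(x')+\langle\nabla U(x'),y\rangle+\kappa|y|^2/2-o(\varepsilon k).\tag{6}$$
In particular $e^{-U(x'+y)}\le e^{o(\Lambda)}H_k(x')$. By Lemma 3.2 and (5),
$$e^{-u\varepsilon k}\int H_k\le\exp\big(-(u-u')\varepsilon k+o(\Lambda)\big).\tag{7}$$

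**Accuracy.** We claim that
$$\int\big|h_v(z)-e^{-U(x)}\big|\,dz\le e^{-\Omega(\Lambda)}.\tag{8}$$

Part 2 of Lemma 3.1 gives $h_v(z)\le\exp(-U(x)+KN(x)+O(\Lambda b^{-4}))$ everywhere. Part 1 gives $\mathbb E\,e^{2KN(X)}\le2n\,e^{O(\Lambda)}=e^{O(\Lambda)}$. By Cauchy–Schwarz, the region $x\notin\mathcal G$ has mass $e^{-\omega(\Lambda)}$ under both functions in (8).

Now let $x\in\mathcal G$. By (6), a term of $h_v$ with $|R|=k$ is at most $\exp(-U(x)+k(N(x)-u'\varepsilon))$. If $N(x)\le u'\varepsilon$, the maximum is attained at $R=\emptyset$, and $h_v(z)=e^{-U(x)}$.

If $N(x)>u'\varepsilon$, then $e^{-U(x)}$ and all terms with $k\le\lambda$ are at most $\exp(-U(x)+\lambda(N(x)-u'\varepsilon))$. By part 1 of Lemma 3.1 and (5), this function has integral at most
$$2n\exp\big(\kappa\lambda^2/2-\lambda u'\varepsilon+o(\Lambda)\big)=e^{-\Omega(\Lambda)}.$$
The terms with $\lambda<k\le K$ contribute $e^{-\Omega(\Lambda)}$ by (6) and (7). This proves (8). It follows that the total variation bound holds and that $\int h_v=1+o(\varepsilon)$.

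Fix a measurable choice of the maximizing set $R$. Call $z$ *exceptional for $v$* if $x\notin\mathcal G$ or $|R|=K$. By (6), (7) and the choice of $K$, exceptional points have $h_v$-mass at most $e^{-2\Lambda+o(\Lambda)}=o(\delta)$.

**Adding a user.** Let $v'$ be $v$ with $v_j$ set to zero. Suppose $z$ is not exceptional for $v'$, with maximizer $R$. The set $R\cup\{j\}$ is allowed for $v$, has the same residual, and has no larger penalty $\psi$. So $h_{v'}(z)\le e^{u\varepsilon}h_v(z)$, and therefore
$$\Pr[\mathcal M(v')\in E]\le e^{(u+o(1))\varepsilon}\Pr[\mathcal M(v)\in E]+o(\delta).\tag{9}$$

**Deleting a user.** Suppose $z$ is not exceptional for $v$, with maximizer $R$. If $j\in R$, the same term appears in $h_{v'}$, so $h_v(z)\le h_{v'}(z)$. Otherwise let $F=\langle\nabla U(x_R),v_j\rangle$.

First suppose $F\le\varepsilon$. For $v'$, the same set $R$ has residual $x_R+v_j$. By part 3 of Lemma 3.1, $U$ increases by at most $F+\kappa$, and $M_R$ increases by at most $(1+o(1))\kappa$. The slope of $\psi$ on $[M_R,\infty)$ is at most $(\varepsilon-M_R)_+/\kappa$, and $M_R\ge F_+$. So $U+\psi$ increases by at most
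$$F+\kappa+(1+o(1))(\varepsilon-F_+)\le(1+o(1))\varepsilon .$$
Thus $h_v(z)\le e^{(1+o(1))\varepsilon}h_{v'}(z)$.

Now suppose $F>\varepsilon$. The penalty then takes its largest value, $\psi(M_R)=(1-u)^2s^2\Lambda/2$. Taylor's theorem also gives
$$U\big(x_R-\tfrac\varepsilon\kappa v_j\big)\le U(x_R)-\frac{\varepsilon^2}\kappa+(1+o(1))\frac{\varepsilon^2}{2\kappa}=U(x_R)-\frac{s^2\Lambda}2+o(\Lambda).$$
Applying (6) at $x'=x-\frac\varepsilon\kappa v_j$, we get
$$h_v(z)\le\exp\Big(-\frac{s^2(1+(1-u)^2)}2\Lambda+o(\Lambda)\Big)\sum_{k=0}^Ke^{-u\varepsilon k}H_k\big(x-\tfrac\varepsilon\kappa v_j\big).$$
By (7), the sum has integral $e^{o(\Lambda)}$. By (4), these points therefore have mass $o(\delta)$. Combining the cases,
$$\Pr[\mathcal M(v)\in E]\le e^{(1+o(1))\varepsilon}\Pr[\mathcal M(v')\in E]+o(\delta).\tag{10}$$

Inequalities (9) and (10) give DP. Applying (10) and then (9) gives replacement DP. If $\theta=0$ then $u_0=0$, so $u$ may be arbitrarily small. ∎

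*Proof of Lemma 3.2.* The case $k=0$ is immediate. Otherwise let $m=\lceil k/\lambda\rceil$ and $q=m\lambda/k$, so that $q\ge1$ and $q(1-1/m)\le1$. Let $\mathcal N$ be the set of points $\frac km(v_{i_1}+\dots+v_{i_m})$ with indices in $\{0,\dots,n\}$. It has at most $(n+1)^m$ elements.

Given $y\in kQ$, sample the indices independently according to a convex combination representing $y/k$. The resulting $w\in\mathcal N$ has $\mathbb Ew=y$ and $\mathbb E|w|^2\le(1-1/m)|y|^2+k^2/m$. Hence $q\,\mathbb E|w|^2\le|y|^2+k\lambda$, and for every $x$,
$$-\langle\nabla U(x),y\rangle-\frac\kappa2|y|^2\le\max_{w\in\mathcal N}\Big(-\langle\nabla U(x),w\rangle-\frac{q\kappa}2|w|^2\Big)+\frac{\kappa k\lambda}2 .$$
Since $q\ge1$, Jensen's inequality gives
$$\int H_k\le e^{\kappa k\lambda/2}\Big(\sum_{w\in\mathcal N}\mathbb E\exp\Big(-\langle\nabla U(X),qw\rangle-\frac\kappa2|qw|^2\Big)\Big)^{1/q}.$$
We have $\|qw\|_\infty\le m\lambda\le k+\lambda$, so each summand is at most $e^{o(\Lambda)}$ by Lemma 3.1. The claim follows from $m/q=k/\lambda$. ∎

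### 3.4 A matching lower bound for all mechanisms

We now prove Proposition 2, beginning with the hard distribution over datasets.

**Constants.** If $\theta_-=0$, let $\theta_1=0$. Otherwise choose $\theta_1\in(0,\theta_-)$ with $s^2<C(\theta_1)$. Let $g=\sqrt{2\theta_1}$. By (3), we can choose $r$ and then $\rho\in(0,1)$ such that
$$\max\{s,g\}<r<g+\frac{1-\theta_1}s,\qquad \frac{r(1+\rho)}2>s.$$
Define
$$t_1=s(r-g),\qquad t_2=t_3=\dots=\tau=sr(1-\rho),\qquad a=r\sqrt{1-\rho^2}.$$
Then $\theta_1+t_1<1$ and $a^2/2>\tau$. Choose $\eta\in(0,1/3)$ and then an integer $T$ so that
$$\gamma:=\frac{(1-3\eta)^2a^2}{2(1+\eta)}>\tau,\qquad T(\gamma-\tau)>1.\tag{11}$$

**Test functions.** Each $\nu\in\mathcal P$ has a smooth compactly supported $\varphi$ with
$$1-\eta<\int\varphi^2d\nu<1,\qquad\int\varphi'\,d\nu>1/s.\tag{12}$$
This follows by rescaling a near-optimal function in the definition of $I(\nu)$. For fixed $\varphi$, condition (12) is open in $\nu$. So finitely many functions $\varphi$ cover $\mathcal P$, and we let $\mathcal O$ be the union of their open sets. Let $B$ bound these functions and their first two derivatives.

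Call a pair $w,w'\in[-B,B]^d$ *admissible* if $1-\eta\le|w|^2\le1$ and $\frac1d\sum_lw'_l\ge1/s$.

**Chains.** Draw $x_{T+1}$ uniformly from $\{\pm1\}^d$. For $j=T,\dots,1$, obtain $x_j$ from $x_{j+1}$ by flipping each coordinate independently with probability $(1-\rho)/2$. Let
$$\zeta_j=\frac{x_j-\rho x_{j+1}}{\sqrt{1-\rho^2}},\qquad y=\sum_{j=1}^Tt_jx_j .$$
Given $x_{j+1},\dots,x_{T+1}$, the coordinates of $\zeta_j$ are independent and bounded, with mean $0$ and variance $1$.

A *chain* consists of $T$ blocks of users, where block $j$ has $k_j=\lceil t_j\Lambda/\varepsilon\rceil$ users holding $x_j$. Their sum is $\mu\sigma(y+o(1))$ in every coordinate. The dataset consists of $J=\lfloor n/\sum_jk_j\rfloor$ independent chains, and any remaining users hold zero. By (2),
$$J/d\to\infty,\qquad\log(J/d)\ge(\theta_--o(1))\Lambda.\tag{13}$$

For a chain and a pair $(w,w')$, define
$$Y_j(w,w')=\frac{\langle w,\zeta_j\rangle}{\sqrt{d\Lambda}}+\frac1d\sum_lw'_l\,y_l\,\zeta_{j,l}.$$
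The next lemma holds for all pairs at once, so it applies to pairs computed from the mechanism's output.

**Lemma 3.3.** *With probability $1-o(1)$ over the dataset, the following holds for every admissible pair. At least a fraction $\exp(-(\theta_1+o(1))\Lambda)$ of the chains satisfy $Y_j(w,w')\ge(1-2\eta)a$ for all $j\le T$.*

*Proof of Proposition 2.* Suppose that, along a subsequence, the profile lies in $\mathcal O$ with probability $\Omega(1)$ on every dataset. Run the mechanism on the random dataset, and let $\Delta=(z-S(v))/\sigma$. For one of our finitely many functions $\varphi$, the pair $(w,w')=(\varphi(\Delta),\varphi'(\Delta))$ is admissible with probability $\Omega(1)$. Here $\varphi$ acts coordinatewise.

By Lemma 3.3 and averaging, we can fix the index of one chain such that, with probability at least $\exp(-(\theta_1+o(1))\Lambda)$, the pair is admissible and this chain satisfies the inequalities of the lemma. From now on $x_j$, $\zeta_j$ and $y$ refer to this chain.

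Let $S^0$ be the sum over all users outside the chain, and define
$$W=\varphi\Big(\frac{z-S^0}\sigma\Big),\qquad A_j=\frac{\langle W,\zeta_j\rangle}{\sqrt{d\Lambda}}.$$
The vector $W$ is a function of the output and the other chains. On the full dataset, Taylor's theorem gives $W_l=w_l+\mu w'_ly_l+o(\mu)$. Therefore $A_j=Y_j(w,w')+o(1)$ and $|W|^2=|w|^2+o(1)$.

For $1\le j\le T+1$, define the event
$$E_j=\big\{|W|^2\le1+\eta,\ \text{ and }A_i\ge(1-3\eta)a\text{ for all }j\le i\le T\big\}.$$
Let $P_j$ be the joint law of the chains and the output when blocks $1,\dots,j$ of the chosen chain are set to zero before the mechanism runs. Put $\alpha_j=P_j(E_{j+1})$. We have shown that
$$\alpha_0\ge\exp(-(\theta_1+o(1))\Lambda).$$

Conditioning on all chains and applying (1) gives
$$P_j(E_j)\ge\exp(-(t_j+o(1))\Lambda)\,\alpha_{j-1}-\exp(-(1-o(1))\Lambda).\tag{14}$$

Under $P_j$, the mechanism does not see $x_1,\dots,x_j$. Condition on the output, the other chains and $x_{j+1},\dots,x_{T+1}$. This determines $W$ and whether $E_{j+1}$ holds. The coordinates of $\zeta_j$ remain independent and bounded, with mean $0$ and variance $1$. Since $\sqrt{d\Lambda}=o(d)$, Bernstein's inequality gives
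$$P_j(E_j)\le\exp(-(\gamma-o(1))\Lambda)\,\alpha_j.\tag{15}$$

We claim that for $0\le j\le T$,
$$\alpha_j\ge\exp\Big(-\Big(\theta_1+\sum_{i\le j}t_i-j\gamma+o(1)\Big)\Lambda\Big).$$
Assume this for $j-1$. Since $\gamma>\tau$,
$$\theta_1+\sum_{i\le j}t_i-(j-1)\gamma\le\theta_1+t_1<1.$$
So the last term of (14) is negligible compared with the one before it, and (15) gives the claim for $j$.

At $j=T$, condition (11) gives $\theta_1+\sum_{i\le T}t_i-T\gamma<1-T(\gamma-\tau)<0$. Hence $\alpha_T\to\infty$, which is impossible for a probability. ∎

*Proof of Lemma 3.3.* The choice of $t_j$ gives the telescoping identity
$$gx_1+\frac ys=rx_1+r(1-\rho)\sum_{j=2}^Tx_j=a\sum_{j=1}^T\zeta_j+r\rho\,x_{T+1}.$$
In each coordinate, $\zeta_1,\dots,\zeta_T,x_{T+1}$ are orthonormal random variables. Let $g_j=g\,\mathbb E[x_{1,l}\zeta_{j,l}]$ and $\beta_j=\mathbb E[y_l\zeta_{j,l}]$. Both are nonnegative, because $\mathbb E[x_{i,l}\zeta_{j,l}]$ equals $\rho^{j-i}\sqrt{1-\rho^2}$ for $i\le j$ and vanishes for $i>j$. The identity and Bessel's inequality give
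$$g_j+\beta_j/s=a,\qquad\sum_jg_j^2\le2\theta_1.$$

First fix one admissible pair and consider one chain. Let $Z_j=\langle w,\zeta_j\rangle/\sqrt{d\Lambda}$, and tilt the law of the chain by
$$\exp\Big(\Lambda\sum_jg_jZ_j\Big)=\prod_l\exp\Big(\mu w_l\sum_jg_j\zeta_{j,l}\Big).$$
The $d$ coordinates stay independent, and each factor is $1+O(\mu)$. Taylor expansion gives the following, uniformly over admissible pairs:

- The normalizing constant is $\exp\big(\Lambda(|w|^2\sum_jg_j^2/2+o(1))\big)$.
- Under the tilt, $Z_j$ has mean $|w|^2g_j+o(1)$ and variance $O(1/\Lambda)$.
- Under the tilt, $Y_j-Z_j$ has mean $\frac{\beta_j}d\sum_lw'_l+o(1)$ and variance $O(1/d)$.

By Chebyshev's inequality, with tilted probability at least $1/2$, these $2T$ variables are all within $o(1)$ of their means. On that event,
$$Y_j\ge(1-\eta)g_j+\beta_j/s-o(1)\ge(1-2\eta)a,$$
and the density of the tilted law is at most $\exp((\theta_1+o(1))\Lambda)$. So the event in the lemma has probability at least $p_0=\exp(-(\theta_1+o(1))\Lambda)$ under the original law. If $\theta_1=0$ there is no tilt, and we take $p_0=1/2$.

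To handle all pairs together, we use the relative Vapnik–Chervonenkis inequality [AST93]. Suppose a family of events cuts at most $\Pi$ subsets out of any $2J$ points. Then, except with probability $4\Pi e^{-Jp_0/16}$, every event in the family with probability at least $p_0$ contains at least $Jp_0/2$ of $J$ independent samples.

For each $j$, the sets $\{Y_j(w,w')\ge(1-2\eta)a\}$ are halfspaces in a fixed $2d$-dimensional feature vector of the chain. Sauer's lemma therefore gives $\log\Pi=O(d\log(J/d))$ for their $T$-fold intersections. By (13) and the choice of $\theta_1$, this is $o(Jp_0)$. ∎

## 4 PrivTrimG: an optimal algorithm for the Euclidean ball

Let PrivTrimG be Algorithm 1 with base noise $N(0,s^2\sigma^2I)$, applied to vectors of Euclidean norm at most $\sqrt d$. It handles the unit ball after rescaling. When $\theta_+=1$, we use the base noise alone, as before.

**Theorem 2.** *Assume (2) and $\theta_-=\theta_+=\theta$. For $n$ vectors in the Euclidean unit ball, the optimal $\ell_2$ error of an $(\varepsilon,\delta)$-DP estimate of the mean, at success probability $2/3$, is*
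$$(1+o(1))\frac{\sqrt{C(\theta)\,d\log(1/\delta)}}{\varepsilon n},$$
*and PrivTrimG attains it. If $\theta=0$, the same holds for replacement DP.*

*Proof.* Scale the ball to radius $\sqrt d$. It then contains $[-1,1]^d$, so the lower bound follows from Theorem 1 and $c_2=1$ (Proposition 3 below).

For Gaussian base noise, $U(x)=\kappa|x|^2/2$ up to an additive constant. All parts of Lemma 3.1 then hold with no error terms, no restriction on the shifts, and $\mathcal G=\mathbb R^d$. Apart from that lemma, the proofs of Lemma 3.2 and Proposition 1 use only $|v_i|\le1$. So they apply to the ball. The base noise satisfies $|X|=(1+o(1))s\sigma$ in probability, and we conclude as in Theorem 1. ∎

For comparison, a mechanism that adds data-independent noise to the sum and is private for one $n$ is private for all $n$. The case $\theta=1$ of our lower bounds therefore applies to it, with $C=2$. Under replacement it must hide shifts twice as large, which gives $C=8$. So for negligible $\delta$, every such mechanism loses a factor of at least $\sqrt2$ in error, or $2\sqrt2$ under replacement, in the settings of both theorems.

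### 4.1 Explicit constants for the optimal error

The following evaluation is standard, and we include it for completeness.

**Proposition 3.** *We have $c_\infty=\pi$. For $p<\infty$, let $\lambda_p$ be the lowest eigenvalue of $f\mapsto-4f''+|t|^pf$ on $L^2(\mathbb R)$. Then*
$$c_p=\sqrt{\frac p2}\,\Big(\frac{2\lambda_p}{p+2}\Big)^{\frac{p+2}{2p}}.$$
*In particular $c_2=1$ and $c_1=4(a_1/3)^{3/2}\approx0.792$, where $-a_1\approx-1.0188$ is the first zero of the derivative of the Airy function.*

*Proof.* If the density $f^2$ is supported on $[-1,1]$, Wirtinger's inequality gives $4\int f'^2\ge\pi^2$, with equality for $f(t)=\cos(\pi t/2)$.

For $p<\infty$, the Rayleigh principle gives $\lambda_p=\inf_\nu(I(\nu)+\|\nu\|_p^p)$. The product $\sqrt{I(\nu)}\|\nu\|_p$ is invariant under dilation, so $\lambda_p=\min_{t>0}(c_p^2/t^2+t^p)$. Solving for $c_p$ gives the formula. The special cases follow from $\lambda_2=2$ and $\lambda_1=4^{1/3}a_1$. ∎

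**Corollary 1.** *Assume (2) and $\delta=n^{-\omega(1)}$. For records in $\{0,1\}^d$ under replacement $(\varepsilon,\delta)$-DP, the optimal maximum error over the $d$ attribute frequencies is*
$$\Big(\frac\pi2+o(1)\Big)\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}.$$

*Proof.* Map $\{0,1\}$ affinely to $\{\pm1\}$, which doubles all errors. The upper bound is Theorem 1 with $\theta=0$ and $p=\infty$. The proof of Proposition 2 uses only sign vectors and the zero vector. Under replacement DP, the all-ones vector can take the place of zero throughout that proof, which gives the matching lower bound. ∎

## A Missing details for PrivTrim (Section 3)

### A.1 Proof of Lemma 3.1

Let $e^{-V}$ be the density of $\xi+bG$, so that $U(x)=\sum_lV(x_l/\sigma)+d\log\sigma$. Up to an additive constant,
$$V(t)=\frac{t^2}{2b^2}-\log\mathbb E\exp\Big(\frac{t\xi}{b^2}-\frac{\xi^2}{2b^2}\Big).$$
The second and third derivatives of the logarithm are $b^{-4}$ and $b^{-6}$ times central moments of a distribution on the compact support of $\nu$. Hence, uniformly in $t$,
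$$V''=O(b^{-4}),\qquad V'''=O(b^{-6}).$$
Integration by parts shows that, under the density $e^{-V}$, the mean $\mathbb EV''=\mathbb EV'^2$ is the Fisher information of $\xi+bG$. This is at most $I(\nu)$, and it tends to $I(\nu)$ by lower semicontinuity.

For part 1, let $h=y_l/\sigma=O(\mu)$. Taylor's theorem gives
$$hV'(t)-V(t)=-V(t-h)+\tfrac12h^2V''(t-h)+O(|h|^3b^{-6}).$$
Exponentiate and integrate over $t$. Since $\mu/b^6\to0$,
$$\mathbb E\,e^{hV'}\le e^{o(h^2)}\,\mathbb E\,e^{h^2V''/2}=\exp\big(\tfrac12h^2(I(\nu)+o(1))\big).$$
Multiplying over the coordinates and using $\sum_ly_l^2/\sigma^2=O(\Lambda)$ proves part 1.

For part 2, the Taylor remainder is $O(d\mu^2b^{-4})=O(\Lambda b^{-4})$.

For part 3, let $\chi=(\mu/b^6)^{1/2}=o(1)$, and let $\mathcal G$ be the set of $x$ such that
$$\Big|\frac1d\sum_l\big(V''(x_l/\sigma)-\mathbb EV''\big)v_{i,l}v_{j,l}\Big|\le\chi\quad\text{for all }i,j.$$
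Hoeffding's inequality and a union bound give
$$\Pr[X\notin\mathcal G]\le\exp\big(O(\Lambda)-\Omega(\chi^2b^8d)\big).$$
Here $\chi^2b^8d=\Lambda b^{-4}\cdot b^6/\mu=\omega(\Lambda b^{-4})$. Moving from $x$ to $x'$ changes each value of $V''$ by $O(\mu b^{-6})=o(1)$. Finally,
$$v_i^\top\nabla^2U(x')\,v_j=\sigma^{-2}\sum_lV''(x'_l/\sigma)\,v_{i,l}v_{j,l}$$
and $\kappa=dI(\nu)/\sigma^2$, which proves part 3. ∎
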